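# Long Steps in eg-VSSA: An Integral Test for Acceleration and the Resulting Complexity Trade-offs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Occasional long steps are known to reduce the order of the number of projections needed by the projected gradient method. We ask how much extrapolation this effect can survive in the extragradient variable sample-size scheme (**eg-VSSA**). Suppose that every long step $\gamma$ is preceded by an extrapolation of length between $a(\gamma)$ and $\gamma$. We show that predetermined steplengths can accelerate the scheme if and only if $\int^\infty dt/(t\,a(t))=\infty$. Thus an extrapolation of length $\ln\gamma$ permits acceleration, while one of length $(\ln\gamma)^{1.01}$ does not. More precisely, with exact gradients and with $I(Q)$ denoting essentially this integral up to $Q$: (i) In strongly convex regimes with condition number $\kappa$, the optimal number of steps is of order $\kappa e^{-\Theta(I(\kappa))}\ln(1/\varepsilon)$; (ii) In convex regimes, it is of order $Qe^{-\Theta(I(Q))}$ for relative accuracy $1/Q$, whatever estimator is returned. In particular, eg-VSSA needs $\Theta(\sqrt M)$ steps to make full use of $M$ samples.

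## 1 INTRODUCTION

Our object of study is the stochastic convex program

$$\min_{x\in X}\ f(x)\triangleq\mathbb E[f(x,\xi)],\tag{Opt}$$

where $X\subseteq\mathbb R^n$ is closed and convex and $\nabla f$ is $L$-Lipschitz. We measure steplengths in units of $1/L$ and set $L=1$. To save projections, Jalilzadeh and Shanbhag (2016) combined the extragradient method of Korpelevich (1976) with variable sample sizes. We give the two halves of their step separate steplengths:

$$\begin{aligned}y_{k+1}&:=\Pi_X\big(x_k-\alpha_k(\nabla f(x_k)+w_k')\big),\\ x_{k+1}&:=\Pi_X\big(x_k-\gamma_k(\nabla f(y_{k+1})+w_k)\big),\end{aligned}\qquad k=1,\dots,K.\tag{EG}$$

Here $w_k'$ and $w_k$ are the errors of two averages of $N_k$ sampled gradients, and $\sum_kN_k\le M$. The choice $\alpha_k=\gamma_k$ is **eg-VSSA**, while $\alpha_k=0$ is the projected gradient method. Jalilzadeh and Shanbhag tune $N_k$ and $\gamma_k\le1/\sqrt3$ to reach an error of $\mathscr O(1/\sqrt M)$ in nearly $\sqrt M$ steps. Could longer steps do better? If not, how far must the extrapolation be shortened before they can?

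To make this precise, fix a nondecreasing *profile* $a:[1,\infty)\to[1,\infty)$ with $a(t)\le t$. A deterministic, predetermined schedule $(\alpha_k,\gamma_k)_{k\le K}$ is *admissible* if

$$\gamma_k>0,\qquad 0\le\alpha_k\le\gamma_k,\qquad \alpha_k\ge a(\gamma_k)\ \text{ whenever }\gamma_k>1 .$$

Every eg-VSSA schedule is admissible for every profile. For $Q\ge1$, define

$$I(Q)\triangleq\int_1^Q\Big(\frac1{a(t)}-\frac1t\Big)\frac{dt}t,\qquad \Psi_-(Q)\triangleq Qe^{-2^{26}I(Q)},\qquad \Psi_+(Q)\triangleq Qe^{-I(Q)/512}.$$

The function $I$ is nondecreasing and vanishes for $a(t)=t$. It is bounded exactly when $\int^\infty dt/(t\,a(t))<\infty$. Numerical constants have not been optimized.

Earlier research bears on our question from three directions. (i) *Steps versus samples:* Stochastic extragradient schemes were analyzed by Juditsky et al. (2011) and, with growing samples, by Iusem et al. (2017). With momentum, which (EG) lacks, batching the method of Lan (2012) requires only $\mathscr O(M^{1/4})$ steps. (ii) *Long steps without extrapolation:* The silver schedule of Altschuler and Parrilo (2025) attains the rate $K^{-\log_2(1+\sqrt2)}$, also in the presence of projections (Bok and Altschuler 2024). Zhang and Jiang (2024) and Grimmer et al. (2024) gave rules for joining such schedules. Lower bounds by Ma and Chen (2026), Jung et al. (2026) and others led to the proof by Jeong and Hong (2026) that this rate is sharp. (iii) *Extragradient steplengths:* Hsieh et al. (2020) use two steplengths in the opposite regime $\alpha_k\ge\gamma_k$. Closest to our question, Wu et al. (2026) show that long steps do accelerate the extragradient method on unconstrained biaffine games, by an analysis specific to linear maps. We know of no earlier result on how acceleration for general convex programs depends on the extrapolation. Our contributions are as follows.

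(i) *Strongly convex programs:* In Section 2, we show that the optimal number of steps per halving of the error lies between constant multiples of $\Psi_-(\kappa)$ and $\Psi_+(\kappa)$, for every profile.

(ii) *Convex programs:* In Section 3, we prove the corresponding bounds for convex programs and deduce the integral test. The lower bound holds on sets of bounded diameter and for arbitrary estimators, so averaging cannot evade it.

(iii) *Trade-offs:* We determine the minimax error of eg-VSSA, up to constants, over all steplengths and sample sizes. Section 4 describes the intermediate complexities that arise as the extrapolation is shortened.

## 2 STRONGLY CONVEX STOCHASTIC OPTIMIZATION

This section constructs an accelerated schedule and a hard instance, both of which are reused in Section 3. We work under the following assumptions.

**Assumption 1**

(a) The function $f$ is convex on $\mathbb R^n$, has a $1$-Lipschitz gradient, and has a minimizer $x^*$ over $X$. Moreover, $x_1\in X$.

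(b) Samples are independent, and each sampled gradient is unbiased with variance at most $\nu^2$.

Exact gradients satisfy (b), so a lower bound proved for them holds for all sample sizes. We write $F=f+\iota_X$, where $\iota_X$ is the indicator function of $X$, and $\mathcal N_X$ for the normal cone. The next lemma collects standard facts.

**Lemma 1** (Bauschke and Combettes 2011) Let $\varphi$ be convex on $\mathbb R^n$ with an $\ell$-Lipschitz gradient, and let $\psi$ be closed, proper and convex.

(a) $\varphi(z)\ge\varphi(x)+\langle\nabla\varphi(x),z-x\rangle+\|\nabla\varphi(z)-\nabla\varphi(x)\|^2/(2\ell)$. If $\varphi\ge0$, then $\|\nabla\varphi\|^2\le2\ell\varphi$.

(b) If $\psi\ge0$, $t>0$ and $\hat q=\operatorname{prox}_{t\psi}(q)$, then $\|\hat q-p\|^2+\|\hat q-q\|^2\le\|p-q\|^2+2t\psi(p)$ for all $p$.

(c) The envelope $\operatorname{env}\psi(x)\triangleq\min_z\{\psi(z)+\frac12\|z-x\|^2\}$ is convex, with $1$-Lipschitz gradient $x-\operatorname{prox}_\psi(x)$. If $\ell\le1$, then $\varphi=\operatorname{env}\varphi_0$ for a closed proper convex $\varphi_0$, and $\varphi_0(x-\nabla\varphi(x))=\varphi(x)-\frac12\|\nabla\varphi(x)\|^2$.

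The *length* of a run of steps is the sum of its $\gamma_k$. Call a schedule of length $S$ *proximal* if the following holds with exact gradients. For every instance and every starting point $x\in X$, the final iterate $x^+$ has a subgradient $G^+\in\partial F(x^+)$ such that

$$\tfrac12\|x-z\|^2-\tfrac12\|x^+-z\|^2\ge S\big(F(x^+)-F(z)\big)+\tfrac12S^2\|G^+\|^2\qquad\text{for all }z\in X.\tag{1}$$

This is a relative of the certificates of Zhang and Jiang (2024) and Grimmer et al. (2024). The idea of placing a long step between two copies of a schedule is that of Altschuler and Parrilo (2025). What is new below is that the long step is extrapolated, and that only the product $\gamma\max\{\alpha,1\}$ matters.

**Lemma 2** Let $c=1/128$.

(i) The single step $(\alpha,\gamma)=(0,1)$ is proximal.

(ii) Let $\mathcal B$ be proximal with length $S$. Let $\gamma>0$, $0\le\alpha\le\gamma$ and $\bar\alpha=\max\{\alpha,1\}$. If $\gamma\bar\alpha\le cS$, then $(\mathcal B,(\alpha,\gamma),\mathcal B)$ is proximal.

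*Proof.* (i) Put $b=x-x^+$ and $\delta=\nabla f(x^+)-\nabla f(x)$. Since $b-\nabla f(x)\in\mathcal N_X(x^+)$, we have $G^+\triangleq b+\delta\in\partial F(x^+)$. For $z\in X$, convexity and Lemma 1(a) give

$$f(z)\ge f(x)+\langle\nabla f(x),z-x\rangle\ge f(x^+)+\langle b,z-x^+\rangle+\langle\delta,b\rangle+\tfrac12\|\delta\|^2 .$$

This is (1) with $S=1$.

(ii) Let the first copy of $\mathcal B$ take $x^0$ to $x$, with subgradient $G$. Let the middle step produce $y$ and $x'$, and let the second copy end at $x''$, with subgradient $G''$. Define

$$W=\frac{x-x'}\gamma,\quad b=\frac{x'-x''}S,\quad U=W-G,\quad v=b-G,\quad D=\|G\|^2-\|G''\|^2 .$$

We will bound every error caused by the middle step in terms of $D$. Split $\psi(z)\triangleq F(z)-F(x)-\langle G,z-x\rangle$ into the two nonnegative convex functions

$$\psi_1(z)=f(z)-f(x)-\langle\nabla f(x),z-x\rangle,\qquad\psi_2(z)=\iota_X(z)-\langle G-\nabla f(x),z-x\rangle .$$

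*Step 1: The second copy.* Applying (1) to it with $z=x''$ and with $z=x$ gives

$$\|b\|\ge\|G''\|,\qquad F(x)-F(x'')\ge\gamma\langle b,W\rangle+\tfrac S2\big(\|b\|^2+\|G''\|^2\big).\tag{2}$$

The second inequality says that $2\psi(x'')\le-2\gamma\langle W,v\rangle-S(\|v\|^2-D)$. The first gives $-2\langle G,v\rangle\le D+\|v\|^2$. Hence

$$2\psi(x'')+(S-\gamma)\|v\|^2\le(S+\gamma)D+2\gamma\|U\|\|v\|.\tag{3}$$

*Step 2: Locating $y$ and $x'$.* Set

$$r=\frac{\gamma U+Sv}{S+\gamma},\quad p_t=x-t(G+r),\quad\rho=\frac{\psi(x'')}{S+\gamma},\quad\sigma^2=2\rho+\|r\|^2,\quad u=\nabla\psi_1(y).$$

Since $p_0=x$ and $p_{S+\gamma}=x''$, convexity gives $\psi(p_t)\le t\rho$ for $0\le t\le S+\gamma$.

If $\alpha>0$, then $y=\operatorname{prox}_{\alpha\psi_2}(x-\alpha G)$. Parts (b) and (a) of Lemma 1 yield

$$\|y-p_\alpha\|\le\alpha\sigma,\qquad\|u\|\le\|\nabla\psi_1(p_\alpha)\|+\alpha\sigma\le\sqrt{2\alpha\rho}+\alpha\sigma\le2\bar\alpha\sigma .$$

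Both bounds are trivial if $\alpha=0$. Likewise $x'=\operatorname{prox}_{\gamma\psi_2}(x-\gamma G-\gamma u)$, and Lemma 1(b) with $p=p_\gamma$ yields

$$\|U-r\|^2+\|U-u\|^2\le\|r-u\|^2+2\rho\le(3\bar\alpha\sigma)^2,\qquad\text{so that}\quad\|U\|\le4\bar\alpha\sigma.\tag{4}$$

Put $\theta^2=2\rho+\|v\|^2$. By (4), $\|r\|\le\|v\|+4c\sigma$. Thus $\sigma\le\theta+4c\sigma$, so $\sigma\le2\theta$ and $\gamma\|U\|\le8cS\theta$. Dividing (3) by $S+\gamma$ now gives $(1-18c)\theta^2\le D$. Therefore

$$D\ge0,\qquad\|v\|^2\le2D,\qquad\sigma^2\le8D.\tag{5}$$

*Step 3: $W$ is nearly a subgradient at $x$.* Since $\psi_1,\psi_2\ge0$ and $U-u\in\partial\psi_2(x')$,

$$\psi_1(z)\ge\langle u,z-y\rangle,\qquad\psi_2(z)\ge\langle U-u,z-x'\rangle.\tag{6}$$

Take $z=p_{2\alpha}$ in the first inequality and use $p_{2\alpha}-y=(y-x)+2(p_\alpha-y)$. Treat the second in the same way with $z=p_{2\gamma}$, noting that $p_\gamma-x'=\gamma(U-r)$. This gives

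$$\langle u,y-x\rangle\le\alpha\sigma^2+4\alpha\bar\alpha\sigma^2,\qquad\langle U-u,x'-x\rangle\le\gamma\sigma^2+18\gamma\bar\alpha^2\sigma^2 .$$

Adding the two inequalities in (6), we obtain

$$\psi(z)\ge\langle U,z-x\rangle-e_0,\qquad e_0\triangleq24\gamma\bar\alpha^2\sigma^2.\tag{7}$$

At $z=p_S$, this implies $-\langle U,G\rangle\le\rho+\|U\|\|r\|+e_0/S\le5\bar\alpha\sigma^2$. Together with (2), (4) and (5), it follows that

$$\begin{gathered}\langle b,W\rangle=\tfrac12\big(\|b\|^2+\|G\|^2-\|v\|^2\big)+\langle G,U\rangle+\langle v,U\rangle\ge\|G''\|^2-57\bar\alpha D,\\ \tfrac12\|b-W\|^2=\tfrac12\|v-U\|^2\le81\bar\alpha^2D,\qquad\gamma e_0\le192c^2S^2D.\end{gathered}\tag{8}$$

*Step 4: Summation.* By (7), the middle step satisfies

$$\tfrac12\|x-z\|^2-\tfrac12\|x'-z\|^2\ge\gamma\big(F(x)-F(z)\big)-\gamma e_0-\tfrac12\gamma^2\|W\|^2 .$$

Adding (1) for both copies gives $\frac12\|x^0-z\|^2-\frac12\|x''-z\|^2\ge(2S+\gamma)(F(x'')-F(z))+E$, where

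$$\begin{aligned}E&=(S+\gamma)\big(F(x)-F(x'')\big)+S^2\|G''\|^2+\tfrac12S^2D-\gamma e_0-\tfrac12\gamma^2\|W\|^2\\ &\ge\big(2S^2+S\gamma+\tfrac12\gamma^2\big)\|G''\|^2+S\gamma\langle b,W\rangle-\tfrac12\gamma^2\|b-W\|^2+\tfrac12S^2D-\gamma e_0\\ &\ge\tfrac12(2S+\gamma)^2\|G''\|^2+\big(\tfrac12-57c-273c^2\big)S^2D.\end{aligned}$$

The two inequalities use (2) and (8), respectively. The last coefficient is positive, which proves (1). ∎

**Lemma 3** For every $Q\ge1$, there is an admissible proximal schedule of length at least $Q$ with at most $6\Psi_+(Q)$ steps.

*Proof.* Let $\mathcal B_0$ be the step $(0,1)$. Given $\mathcal B_j$ of length $S_j$, put $\gamma=cS_j/a(S_j)$. Let $\alpha=a(\gamma)$ if $\gamma>1$, and $\alpha=0$ otherwise. Then $\bar\alpha\le a(S_j)$, so $\mathcal B_{j+1}=(\mathcal B_j,(\alpha,\gamma),\mathcal B_j)$ is admissible and proximal. Since $\ln(S_{i+1}/S_i)<1$, we have $I(S_{i+1})-I(S_i)\le1/a(S_i)$. Consequently,

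$$\ln\frac{S_j}{2^j}=\sum_{i<j}\ln\Big(1+\frac c{2a(S_i)}\Big)\ge\frac c4\sum_{i<j}\frac1{a(S_i)}\ge\frac{I(S_j)}{512}.$$

The first $j$ with $S_j\ge Q$ has $S_j\le3Q$, and $\mathcal B_j$ has fewer than $2^{j+1}\le6\Psi_+(Q)$ steps. ∎

We turn to lower bounds. If $a(t)<2^{24}$, then $1/a(s)-1/s\ge2^{-25}$ for $2^{25}\le s\le t$. Hence

$$a(t)<2^{24}\quad\Longrightarrow\quad t\le2^{25}e^{2^{25}I(t)}.\tag{9}$$

In Lemmas 4–6, $T$ is a power of two with $a(T)\ge2^{24}$, and $\Phi\triangleq2^{-27}\Psi_-(T)$. A *window* is a run of consecutive steps, each with $\gamma_k\le T$, whose length lies in $[T,2T)$.

Passing an error to fresh coordinates at selected long steps is an idea of Ma and Chen (2026) and Jung et al. (2026), and Jeong and Hong (2026) likewise count steps above a threshold. Here the transfer is triggered at the extrapolated point, which gains an additional factor $a(h)$ at a step longer than $h$. We first show that a window with few steps contains a chain of such transfers with a net gain.

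**Lemma 4** Consider a window with at most $\Phi$ steps. It contains indices $k_1<\dots<k_r$ whose steplengths exceed some $h\in[2^{24},T)$, such that the numbers

$$s_1=16T,\qquad s_i=h+\sum_{k_{i-1}<k<k_i}\gamma_k\quad(i\ge2),\qquad q_i=\frac{h\,a(h)}{2^{10}s_i}$$

satisfy $\prod_{j=i}^rq_j\ge2^{r+1-i}$ for all $1\le i\le r$.

*Proof.* Within the window, let $S(h)=\sum_k\min\{\gamma_k,h\}$ and let $J(h)$ count the steps with $\gamma_k>h$. Let $h_0$ be the least power of two with $a(h_0)\ge2^{24}$, so that $2^{24}\le h_0\le T$. With $\Lambda=2^{18}$, call a power of two $h\in[h_0,T)$ *rich* if $J(h)\,h\,a(h)\ge\Lambda S(h)$. If $h$ is not rich, then

$$S(2h)\le S(h)+hJ(h)\le S(h)e^{\Lambda/a(h)}.\tag{10}$$

The sum of $1/a(h)$ over the powers of two in $[h_0,T)$ is at most $2\int_{h_0/2}^Tdt/(t\,a(t))\le2I(T)+4/h_0$. Also, $h_0\le2^{26}e^{2^{25}I(T)}$ by (9). If no $h$ were rich, we would reach the contradiction

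$$T\le S(T)\le h_0\Phi\,e^{2\Lambda I(T)+1/16}<T .$$

Let $h$ be the largest rich value. Write $\mu=a(h)$, $J=J(h)$, $Z=T/(h\mu)$ and $\theta=2\Lambda/\mu$. Since $\mu\ge2^{24}$, we have $\theta\le1/2$ and $\mu^\theta\le2$. Applying (10) at the scales above $h$ gives $T\le2S(h)(T/h)^\theta\le4S(h)Z^\theta$. Richness then gives

$$J\ge2^{16}Z^{1-\theta}\ge2^{16}\min\{Z,\sqrt Z\}.$$

It follows that $2^J\ge2^{16}Z$: use $2^J\ge J$ if $Z<1$, and $2^J\ge J^2$ otherwise.

List all $J$ steps longer than $h$, and define $s_i$ and $q_i$ for this list. Then $\sum_{i\ge2}s_i\le S(h)$, so if $J\ge2$, the mean of $s_2,\dots,s_J$ is at most $2h\mu/\Lambda$. By the arithmetic–geometric mean inequality,

$$\prod_{i=1}^J\frac{q_i}2\ge\frac{2^{J-1}}{2^{15}Z}\ge1 .$$

Let $r\ge1$ be the first index at which the partial product reaches $1$. All earlier partial products are at most $1$, so $\prod_{j=i}^r(q_j/2)\ge1$ for each $i\le r$. ∎

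**Lemma 5** Let $0\le\eta\le2^{-15}/T$ and $R>0$. For every admissible $K$-step schedule, there is an instance satisfying Assumption 1(a), with $X$ a polytope, $f$ strongly convex with constant $\eta$, $x^*=0$ and $\|x_1\|\le2R$, whose exact iterates $z\in\{x_1,y_2,x_2,\dots,x_{K+1}\}$ have the following properties.

(i) $\|z\|\ge2^{-6-K/\Phi}R$.

(ii) Suppose $\eta=0$ and $K\le\Phi$, and put $\Delta=R^2/(256T)$. Then $\|z\|\le11R$. Moreover, $f=l+\varphi$ with $\varphi=\langle c_H,\cdot\rangle+\mathcal W$ and $\varphi(z)\ge\Delta$. Here $l$ and $\langle c_H,\cdot\rangle$ are linear and nonnegative on $X$, $\|c_H\|^2\le\Delta/100$, and $\mathcal W\ge\mathcal W(0)=0$ is convex with a $\frac12$-Lipschitz gradient.

*Proof.* We build a chain of small blocks of coordinates. Each block runs down until a chosen step, at which it refills the next block and is permanently disabled.

*Step 1: Cycles and relays.* Append a final step $(2T,2T)$ to the schedule. Call step $k$ *large* if $\gamma_k>T$ or $\eta\alpha_k\gamma_k\ge1/8$.

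We cut the schedule into *cycles* and mark certain steps as *relays*. Starting from the first unassigned step, group the steps into windows, closing each as soon as its length reaches $T$. Stop at the first of the following events.

- (A) A large step is met. It is the only relay of the cycle, and it ends the cycle.
- (B) A window other than the first closes with at most $\Phi$ steps. The relays are the indices $k_1,\dots,k_r$ given by Lemma 4 for this window, and the cycle ends at $k_r$.

Let $m$ count the closed windows of the cycle, other than the first, that have more than $\Phi$ steps. The values of $m$ over all cycles sum to at most $K/\Phi$. The steps of a cycle before its last are not large, and their length is less than $2T(m+2)$.

Give each cycle an incoming amplitude $R_{\rm in}$, and set

$$R_{\rm out}=2^{-m}R_{\rm in},\qquad\bar g=R_{\rm out}/(16T).$$

Here $R_{\rm in}=R$ for the first cycle, and afterwards $R_{\rm in}$ is the preceding $R_{\rm out}$. The *stage* of a relay consists of that relay and the steps since the previous relay.

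*Step 2: Free motion.* Consider a coordinate $u$ with partial derivative $g+\eta u$. Absent projection, an extrapolation multiplies this derivative by $1-\eta\alpha$, and a full step multiplies it by $1-\eta\gamma(1-\eta\alpha)$. Write these factors as $e^{-\eta\beta}$ and $e^{-\eta\tau}$, with $\beta=\alpha$ and $\tau=\gamma$ when $\eta=0$.

The coordinate thus follows $\dot u=-g-\eta u$ on a clock that each step advances by $\tau$, while the extrapolated point lies $\beta$ ahead of the current time. If $\eta\alpha\le1/2$, then $\alpha\le\beta\le2\alpha$. If the step is not large, then $\tau\le2\gamma$ and, because $\alpha\le\gamma$,

$$\beta-\tau\le\frac{\eta\alpha^2}{1-\eta\alpha}\le\frac14.\tag{11}$$

*Step 3: Cells.* A *cell* is a block of coordinates with its own feasible set, potential, slope $g$, size $A$ and *full point*. Each relay receives one cell, which also carries a linear *signal*. Each cycle receives one further cell, its holder.

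**Timer.** This serves a relay $k$ with $\eta\alpha_k\le1/2$. It has a slope $g>0$ and a margin $\mu\in[1,\min\{\alpha_k,T\}]$, chosen in Step 4. Let $t$ be the clock time from the start of the stage to $x_k$, and solve

$$\dot u=-g-\eta u,\quad u(t+\mu)=0,\qquad\dot p=-\eta p,\quad p(t+\mu/2)=g\mu/2 .$$

The feasible set is $[0,p(0)]\times[0,u(0)]$ and the full point is $(p(0),u(0))$. The potential is $gu+\frac\eta2(p^2+u^2)$ and the signal is $p-u$. The size is $A=u(0)\le g(t+\mu)e^{\eta(t+\mu)}$.

We have $u(t+\mu/2)\ge g\mu/2$, and $e^{\eta s}(p(s)-u(s))$ is increasing. So the signal is nonpositive up to time $t+\mu/2$, and in particular $p(0)\le A$. By (11), under free motion from the full point, this covers every iterate of the stage up to $x_k$. At $y_{k+1}$, the coordinate $u$ is projected to $0$, and the signal equals

$$d=(1-\eta\alpha_k)p(t)\ge p(t)/2\ge g\mu/4.\tag{12}$$

**Triangle.** This serves a relay $k$ with $\eta\alpha_k>1/2$. Such a relay is of type (A) and has $\gamma_k>T$. Let $\pi$ be the product of $1-4\eta\gamma_j(1-4\eta\alpha_j)$ over the earlier steps of the cycle. Then $1\ge\pi\ge e^{-16\eta T(m+2)}\ge0.99\cdot2^{-m}$. Put

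$$A=R_{\rm in},\qquad P=\frac{A\pi}{10-8\pi}\in\Big[\frac{R_{\rm out}}{12},\frac A2\Big],\qquad g=32\eta P\le\frac AT .$$

The feasible set for $(p,u)$ has vertices $(0,0)$, $(0,A)$ and $(P,-P)$, and the full point is $(0,A)$. The potential is $g(p+u)+2\eta(p^2+u^2)$ and the signal is $p$. Inspection of the normal cones shows that a point $(z_1,z_2)$ projects

- to $(0,z_2)$ if $z_1\le0\le z_2\le A$;
- to $(P,-P)$ if $z_1-z_2\ge2P$ and $z_2\le-P$;
- to $(0,0)$ if $z_1\le z_2\le0$;
- to $(0,A)$ if $z_1=z_2\ge2A$.

Note that $\pi(g+4\eta A)=g+8\eta P=5g/4$. Under free motion from the full point, $g+4\eta u$ therefore exceeds $g$ at all iterates up to $x_k$, including the extrapolated ones. These iterates have $p=0$ and $u>0$, and the cell is at $(0,2P)$ at $x_k$. The next extrapolation is $(-\alpha_kg,\ 2P-\alpha_k(g+8\eta P))$, which projects to $(P,-P)$. So the signal at $y_{k+1}$ is $d=P$.

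**Holder.** This is one coordinate $H\in[0,A]$ with slope $\bar g$, potential $\bar gH+\frac\eta2H^2$ and full point $A$. We choose $A$ so that free motion reaches $0$ at time $t_H=(4m+11)T$. Then $A\le\bar gt_He^{\eta t_H}\le R_{\rm in}$.

*Step 4: Parameters.* For a type (A) relay $k$, put $h=\min\{\gamma_k,T\}$. If its cell is a timer, take $g=\bar g$ and $\mu=\min\{\alpha_k,T\}$. Then $\mu h\ge2^{12}T$. This follows from $\mu\ge a(T)$ when $\gamma_k>T$, and from $\alpha_k\gamma_k\ge1/(8\eta)$ otherwise.

In a type (B) cycle, take $h$ from Lemma 4. Give the $i$th timer the margin $\mu=a(h)$ and the slope $g_i=B_i/s_i$, where

$$B_i=R_{\rm out}\Big/\prod_{j=i}^rq_j\le2^{i-r-1}R_{\rm out},\qquad B_{r+1}=R_{\rm out}.$$

Thus $B_{i+1}=2^{-10}g_i\mu h$. In both cases, every relay has $\gamma_k\ge h\ge2^{12}$.

The first timer of a cycle has slope at most $\bar g$ and $t+\mu\le t_H$. Hence the first relay cell and the holder of every cycle have size at most $R_{\rm in}$ and slope at most $R_{\rm in}/T$. A timer with $i\ge2$ has $t+\mu\le2s_i\le6T$, so its size is at most $3B_i$ and its slope is at most $B_i/h$.

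Say that a relay *loads* the cell of the next relay and, if it ends its cycle, also the next holder. The final relay loads nothing. We claim that whenever relay $k$ loads a cell of size $A'$ and slope $g'$,

$$\gamma_k\big(d/20-g'\big)\ge2A'.\tag{13}$$

It suffices to show that $d/20\ge g'+2A'/h$. For the $i$th relay of type (B), the right side is at most $7B_{i+1}/h$, while (12) gives $d/20\ge12B_{i+1}/h$. For type (A), the right side is at most $3R_{\rm out}/h$. A timer has $d/20\ge\bar g\mu/80\ge3R_{\rm out}/h$, and a triangle has $d/20\ge R_{\rm out}/240\ge3R_{\rm out}/h$. This proves (13).

*Step 5: The instance and its trajectory.* Let $X$ be the product of the feasible sets of all cells. To each relay, attach the *wall*

$$\tfrac1{40}\big[(\text{its signal}-\text{the sum of the coordinates of the cells it loads})_+\big]^2 .$$

Let $\mathcal W$ be the sum of the walls, and let $f$ be $\mathcal W$ plus all the potentials. A wall involves at most five coordinates, with coefficients $\pm1$, and each coordinate occurs in at most two walls. So $\nabla\mathcal W$ is $\frac12$-Lipschitz and $\nabla f$ is $1$-Lipschitz. Moreover, $f$ is $\eta$-strongly convex and $f\ge0=f(0)$ on $X$. At $x_1$, let the first relay cell and the first holder be full and all other cells be zero. Then $\|x_1\|\le2R$.

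Call a timer *spent* if $p=0$, and a triangle spent if it is at the origin. We claim that at the start of each stage, the cell of that stage is full, all earlier relay cells are spent, and all cells not yet loaded are zero.

The coordinates of any cell have a nonnegative sum on $X$. Hence a wall and its gradient vanish at every feasible point where its signal is nonpositive. In the absence of wall gradients, zero cells stay zero and spent cells stay spent. So the motion is free throughout the stage until the point $y_{k+1}$ of its relay $k$. There, only the wall of relay $k$ is active, and its argument is $d$.

By (13), the ensuing update sends every loaded cell to its full point. If the current cell is a timer, its $p$-coordinate before projection is at most $p(t)-\gamma_kd/20\le0$, so it becomes spent. If it is a triangle, its position before projection is

$$\big(-\gamma_k(g+4\eta P+P/20),\ \ 2P-28\eta\gamma_kP\big),$$

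which projects to the origin. The claim follows by induction. In addition, each holder is full at the start of its cycle and moves freely during it.

*Step 6: Estimates.* Let $k$ belong to a given cycle. At $x_k$, the holder's clock reads at most $4T(m+2)=t_H-3T$. Hence $H\ge\bar gT=R_{\rm out}/16$ at $x_k$, and also at $y_{k+1}$ unless $\alpha_k>T$. In that case, $k$ is a type (A) relay, and the $p$-coordinate of its cell at $y_{k+1}$ is $d\ge\bar gT/4=R_{\rm out}/64$. Since $R_{\rm out}\ge2^{-K/\Phi}R$, this proves (i).

Under the hypotheses of (ii), there are no triangles, and every cycle has $m=0$ and length at least $T$. The cells of one cycle have squared norm at most $3R^2+18\sum_{2\le i\le r}B_i^2\le9R^2$. Once a cycle has ended, its $p$-coordinates vanish, and each step lowers each of its other coordinates by $\gamma_k$ times the slope, down to zero. Every size is at most $11T$ times the corresponding slope. So at most twelve cycles have nonzero cells at any iterate, and $\|z\|\le\sqrt{108}\,R\le11R$.

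Let $\langle c_H,\cdot\rangle$ be the sum of the holder potentials and $l$ the sum of the timer potentials. Since $\Delta=\bar g^2T$, we have $\|c_H\|^2\le(K+1)\Delta/T\le\Delta/100$. At each iterate, either a holder contributes $\bar gH\ge\Delta$ to $\varphi$, or a wall contributes $d^2/40\ge\bar g^2T^2/640\ge\Delta$. ∎

We can now bound the best linear rate from both sides.

**Theorem 1 (Optimal linear rate in $K$)** Fix any profile and any $\kappa\ge2$. Consider (EG) with exact gradients, on instances satisfying Assumption 1(a) with $f$ strongly convex with constant $\eta=1/\kappa$.

(i) For every admissible $K$-step schedule, some instance with $x_1\ne x^*$ satisfies

$$\|x_{K+1}-x^*\|\ge2^{-7}\exp\big(-2^{43}K/\Psi_-(\kappa)\big)\,\|x_1-x^*\| .$$

(ii) For every $\varepsilon\in(0,1)$, some admissible schedule with $K\le6\Psi_+(\kappa)\lceil\log_2(1/\varepsilon)\rceil$ steps satisfies $\|x_{K+1}-x^*\|^2\le\varepsilon\|x_1-x^*\|^2$ on every instance.

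*Proof.* (i) Let $T$ be the power of two in $(2^{-16}\kappa,2^{-15}\kappa]$. If $T\ge1$ and $a(T)\ge2^{24}$, apply Lemma 5(i) and note that $\Phi\ge2^{-43}\Psi_-(\kappa)$.

Otherwise, (9) gives $\Psi_-(\kappa)\le2^{41}$, so it suffices to obtain the factor $e^{-4K}$. For $f(x)=\lambda x^2/2$ on $X=\mathbb R$, the ratio $x_{K+1}/x_1$ is a polynomial in $\lambda$ of degree at most $2K$ that equals $1$ at $0$. By Chebyshev's classical bound, its modulus is at least $\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^{2K}\ge e^{-4K}$ for some $\lambda\in[\eta,1]$.

(ii) Take the schedule of Lemma 3 with $Q=\kappa$. Apply (1) at $z=x^*$ and use $F(x^+)-F(x^*)\ge\frac\eta2\|x^+-x^*\|^2$. This shows that one pass at least halves the squared distance. Repeat the schedule $\lceil\log_2(1/\varepsilon)\rceil$ times. ∎

**Remark 1** For eg-VSSA, we may take $a(t)=t$, so that $\Psi_-(\kappa)=\kappa$. The contraction factor $1-\Theta(1/\kappa)$ per step in Lemma 3 of Jalilzadeh and Shanbhag (2016) is therefore optimal in order over all predetermined steplengths, however long.

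## 3 CONVEX STOCHASTIC OPTIMIZATION

We now drop strong convexity and suppose instead that $X$ has diameter at most $C$. Since eg-VSSA reports an average, a lower bound on the last iterate would not settle our question. We therefore allow any *estimator* $\hat x\in X$, meaning any possibly randomized function of $X$, the iterates and the sampled gradients. Its *error* is $\mathbb E[f(\hat x)]-f(x^*)$.

The next proof hides an affine piece beneath a maximum, in the manner of Nemirovski and Yudin (1983), and smooths the result, as do Guzmán and Nemirovski (2015). This is possible because Lemma 5 controls every iterate.

**Lemma 6** If $K\le\Phi$, then for every admissible $K$-step schedule and every estimator, some instance with exact gradients and diameter at most $C$ has error at least $2^{-21}C^2/T$.

*Proof.* Take the instance of Lemma 5(ii) with $R=C/24$, and write $\varphi=\operatorname{env}\varphi_0$. Add a coordinate $\zeta$ and set

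$$X'=\big(X\cap\{\|x\|\le11R\}\big)\times[-R,R],\qquad b_\pm(\zeta)=\frac\Delta5\Big(1\mp\frac\zeta R\Big),\qquad f_\pm=l+\operatorname{env}\max\{\varphi_0,b_\pm\},$$

where the envelope is taken in $(x,\zeta)$. Both instances satisfy Assumption 1(a), and $X'$ has diameter at most $C$. Start from $(x_1,0)$.

By Lemma 1(a), $\|\nabla\mathcal W\|^2\le\mathcal W\le\varphi$ on $X$. At each iterate $z$ of the original instance, it follows that

$$\varphi_0(z-\nabla\varphi(z))=\varphi(z)-\tfrac12\|\nabla\varphi(z)\|^2\ge\varphi(z)-\tfrac34\|\nabla\mathcal W(z)\|^2-\tfrac32\|c_H\|^2>\frac\Delta5=b_\pm(0).$$

Thus $\max\{\varphi_0,b_\pm\}$ dominates $\varphi_0$ and agrees with it at $(z-\nabla\varphi(z),0)$. This point therefore remains the proximal point of $(z,0)$, and $\nabla f_\pm(z,0)=(\nabla f(z),0)$. The added ball changes no projection, since all the original iterates lie in it. Hence $f_+$ and $f_-$ generate identical data.

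At points of $X'$ with $\pm\zeta\le0$,

$$f_\pm\ge\operatorname{env}b_\pm=b_\pm(\zeta)-\frac{\Delta^2}{50R^2}\ge\frac\Delta5-\frac\Delta{100}.$$

On the other hand, $\varphi_0(-c_H)=-\frac12\|c_H\|^2\le0$. Using the point $(-c_H,\pm R)$ in the envelope gives $f_\pm(0,\pm R)\le\frac12\|c_H\|^2\le\Delta/100$. So every point with $\pm\zeta\le0$ is at least $\Delta/6$-suboptimal for $f_\pm$. For one of the two signs, the estimator returns such a point with probability at least $1/2$. Its error is then at least $\Delta/12\ge2^{-21}C^2/T$. ∎

Let $K_a(Q)$ be the least positive number of steps with which some admissible schedule and some estimator guarantee an error of at most $C^2/Q$, given exact gradients.

**Theorem 2 (Integral test)** For every profile $a$ and every $Q\ge1$,

$$2^{-50}\,Q\,e^{-2^{26}I(Q)}\ \le\ K_a(Q)\ \le\ 6\,Q\,e^{-I(Q)/512},$$

and the last iterate achieves the upper bound. In particular, as $Q\to\infty$,

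$$K_a(Q)=\Theta(Q)\ \text{ if }\int_1^\infty\frac{dt}{t\,a(t)}<\infty,\qquad K_a(Q)=o(Q)\ \text{ if }\int_1^\infty\frac{dt}{t\,a(t)}=\infty .$$

*Proof.* For the schedule of Lemma 3, inequality (1) at $z=x^*$ gives $f(x_{K+1})-f(x^*)\le C^2/(2Q)$.

For the lower bound, let $T$ be the power of two in $(2^{-23}Q,2^{-22}Q]$. If $T\ge1$ and $a(T)\ge2^{24}$, then by Lemma 6 any $K\le\Phi$ leaves an error of at least $2C^2/Q$. Hence $K_a(Q)>\Phi\ge2^{-50}\Psi_-(Q)$. Otherwise, (9) gives $\Psi_-(Q)\le2^{48}$, and the bound follows from $K_a(Q)\ge1$. ∎

We now restore the sampling budget. Let $\mathscr E_a(K,M)$ be the infimum of the worst-case error under Assumption 1, taken over all admissible $K$-step schedules, all sample sizes with $\sum_kN_k\le M$, and all estimators.

**Corollary 3 (Minimax error in steps and samples)** If $I(\infty)<\infty$, then for all $1\le K\le M$,

$$\max\Big\{2^{-50}e^{-2^{26}I(\infty)}\frac{C^2}K,\ \frac{\nu C}{32\sqrt M}\Big\}\ \le\ \mathscr E_a(K,M)\ \le\ \frac{C^2}K+\frac{4\nu C}{\sqrt M}.$$

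The upper bound is achieved by eg-VSSA with a constant steplength and a constant sample size.

*Proof.* The first lower bound follows from Theorem 2. The other two bounds are classical, and we include their short derivations.

Take $X=[-C/2,C/2]$ and $f(x,\xi)=\xi x$, where $\xi$ is Gaussian with variance $\nu^2$ and mean $\pm\delta$, and $\delta=\nu/(4\sqrt M)$. The two laws of $2M$ samples have Kullback–Leibler divergence $1/4$, so their total variation distance is below $1/2$. Under one of them, the estimator is $\delta C/2$-suboptimal with probability at least $1/4$. This gives the second lower bound.

For the upper bound, we use Lemma 4 of Jalilzadeh and Shanbhag (2016). For $\alpha_k=\gamma_k=\gamma\le1/\sqrt3$ and $N_k=N$, it bounds the error of the average of $y_2,\dots,y_{K+1}$ by $C^2/(2K\gamma)+3\gamma\nu^2/N$. Take $N=\lfloor M/K\rfloor\ge M/(2K)$ and $\gamma=\min\{1/\sqrt3,\ C\sqrt M/(\sqrt{12}\,\nu K)\}$. ∎

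## 4 INSIGHTS AND TRADE-OFFS

We interpret the preceding bounds and then return to the balance between projections and samples.

**(i) Origin of the integral:** By Lemma 2, a block of length $S$ can absorb a long step with $\gamma a(\gamma)$ of order $S$. Lemmas 4 and 5 show that substantially more frequent long steps can be exploited. Each doubling of the scale $h$ therefore raises the useful length per step by a factor $1+\Theta(1/a(h))$. The integral test decides whether the product of these factors is finite.

**(ii) Short extrapolations already prevent acceleration:** Replacing $\alpha_k=\gamma_k$ on long steps by $\gamma_k^{0.01}$, or even by $(\ln\gamma_k)^{1.01}$, improves the optimal complexity by at most a constant factor.

**(iii) Intermediate complexities:** Beyond the threshold, a whole range of complexities appears, as Table 1 shows. By Theorem 1, the same entries, with $\kappa$ in place of $Q$ and an additional factor $\ln(1/\varepsilon)$, apply to strongly convex programs for small $\varepsilon$.

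Table 1: Optimal number of steps for a fixed profile as $Q\to\infty$.

| $a(t)$ for large $t$ | Growth of $I(Q)$ | $K_a(Q)$ |
|---|---|---|
| $t^p$, $0<p\le1$ | bounded | $\Theta(Q)$ |
| $(\ln t)^p$, $p>1$ | bounded | $\Theta(Q)$ |
| $\ln t\,\ln\ln t$ | $\ln\ln\ln Q$ | $Q/(\ln\ln Q)^{\Theta(1)}$ |
| $\ln t$ | $\ln\ln Q$ | $Q/(\ln Q)^{\Theta(1)}$ |
| $(\ln t)^p$, $0<p<1$ | $(\ln Q)^{1-p}/(1-p)$ | $Q\exp(-\Theta((\ln Q)^{1-p}))$ |
| constant $A\ge1$ | $(\ln Q)/A$ | $Q^{1-\Theta(1/A)}$ |

**Trade-off between projections and samples:** In the original units, Corollary 3 states that the minimax error of eg-VSSA is $\Theta(LC^2/K+\nu C/\sqrt M)$. For fixed $L,C,\nu>0$ and large $M$, attaining the error $\mathscr O(\nu C/\sqrt M)$ thus takes $\Theta(LC\sqrt M/\nu)$ steps. In the rates $\mathscr O(1/K^{1-\delta_1})$ and $\mathscr O(M^{1/(2-\delta_2)})$ of Jalilzadeh and Shanbhag, both $\delta_1$ and $\delta_2$ may be taken to be zero. No choice of predetermined steplengths, sample sizes or output rule makes either of them negative.

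## 5 CONCLUDING REMARKS

We have determined when long steps accelerate projected extragradient schemes on convex and strongly convex programs. They do so exactly when $\int^\infty dt/(t\,a(t))$ diverges, and the logarithm of the best speed-up then has the order of the truncated integral. Since eg-VSSA lies on the convergent side, its $\sqrt M$ barrier on the number of projection steps is intrinsic.

Some limits of scope remain. The accelerated schedules are analyzed with exact gradients and use no extrapolation on steps with $\gamma_k\le1$; we make no claim about their sample cost. The hard instances use constraints and have dimension $\mathscr O(K)$. Adaptive or random steplengths, the regime $\alpha_k>\gamma_k$, and the sharp constant multiplying $I(Q)$ are left open.
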